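\documentclass[preprint]{elsarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem*{Def}{Definition}
\newtheorem{example}{Example}
\newtheorem{obs}[thm]{Remark}

\newcommand{\PI}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

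\begin{frontmatter}

\title{Eigenvalues of linear pencils and operator Lipschitz functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all the functions of the form $(\la,\mu)\mapsto\dim N(A+\la B-\mu I)$, where $A$ and $B$ are bounded selfadjoint operators on a separable Hilbert space. The eigenvalues are not assumed to be isolated. In particular, the eigenvalue sets of such pencils are exactly the countable unions of graphs of operator Lipschitz functions on compact sets, subject to a uniform bound on slopes and intercepts. Up to a null set of parameters, the operator Lipschitz functions can be replaced by functions of the Besov class $B^1_{1,1}$. We also characterize the stationary value functions that arise in the regularization of a quadratic programming problem with one quadratic equality constraint.
\end{abstract}

\end{frontmatter}

\section{Introduction}

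This paper deals with the following question about the linear pencil $P(\la)=A+\la B$, $\la\in\RR$.

\begin{prob}\label{pb eig}
Given bounded selfadjoint operators $A$ and $B$ on a separable Hilbert space, let
\[
m_{A,B}(\la,\mu)=\dim N(A+\la B-\mu I),\qquad (\la,\mu)\in\RR^2,
\]
and let $\Sigma_p(A,B)$ be the set where $m_{A,B}\neq0$. Describe the sets and the functions that arise in this way.
\end{prob}

Isolated eigenvalues of finite multiplicity move along analytic curves, by Rellich's theorem \cite{Rellich,Kato}. Eigenvalues in the essential spectrum are usually studied under structural hypotheses, such as a perturbation of rank one \cite{Donoghue} or a limiting absorption principle \cite{AHM}. Gesztesy, Naboko and Nichols \cite{GNN} considered the set of parameters for which a fixed $\mu$ is an eigenvalue, and showed that the known results for $B\geq0$ break down for indefinite $B$. Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{GMM} described $N(A+\la B)$ on the interval where the pencil is positive semidefinite: it is constant in the interior, and it may or may not grow at the endpoints. We are not aware of an earlier description of the eigenvalues of an arbitrary selfadjoint pencil.

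We solve Problem \ref{pb eig}. The class which takes the place of the analytic functions is that of \emph{operator Lipschitz} functions, i.e.\ those satisfying
\[
\|f(X)-f(Y)\|\leq L\|X-Y\|
\]
for selfadjoint operators $X$ and $Y$. This class has been studied extensively in connection with functions of perturbed operators, see \cite{AP}. Here it appears in a problem which involves no functional calculus.

The pencils in \cite{GMM} come from the quadratic programming problem with one quadratic equality constraint (QP1EQC), which consists in minimizing $\PI{A(x-w_0)}{x-w_0}$ subject to $\PI{B(x-z_0)}{x-z_0}=0$. That paper asks how the regularized problem depends on the regularization parameter, and treats the parameters for which the pencil is positive semidefinite. We consider all real parameters.

\begin{prob}\label{pb QP}
Given bounded selfadjoint operators $A$ and $B$, and vectors $w_0$ and $z_0$, let $D$ be the set of those $\rho\in\RR$ for which
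\begin{equation}\label{lagr}
\Phi_\rho(x)=\PI{A(x-w_0)}{x-w_0}+\rho\PI{B(x-z_0)}{x-z_0}
\end{equation}
has a stationary point, and let $\phi(\rho)$ be the stationary value. Describe the functions $\phi:D\to\RR$ that arise in this way.
\end{prob}

Section \ref{prelim} fixes the notation and collects what we need about operator Lipschitz functions.

In Section \ref{eigen} we prove the main result, Theorem \ref{main}. A function $m$ on $\RR^2$ with values in $\{0,1,\dots,\infty\}$ equals some $m_{A,B}$ if and only if two conditions hold. First, the sets $\{m\geq k\}$ are of type $F_\sigma$. Second, $\{m\geq1\}$ is covered by countably many graphs of operator Lipschitz functions on compact sets, in such a way that any two points of one graph lie on a line $\mu=a+b\la$ with $a$ and $b$ uniformly bounded. If the bound on $a$ is dropped, the same conditions describe the pencils with $A$ possibly unbounded.

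In Section \ref{smooth} we obtain two descriptions in terms of classical smoothness. For $0<\alpha<1/2$, a function on a compact interval is an eigenvalue of some pencil, with an $\alpha$-H\"older eigenvector, if and only if it is of class $C^{1,2\alpha}$ (Theorem \ref{holder}). If nothing is required of the eigenvectors and a null set of parameters is ignored, the eigenvalue curves are the pieces with bounded slope of functions satisfying
\[
\int_0^\infty\!\!\int_\RR\frac{|g(t+h)-2g(t)+g(t-h)|}{h^2}\,dt\,dh<\infty,
\]
see Theorem \ref{ae}. For instance, consider $\sum_j a_j2^{-j}\cos(2^j\la)$ on $[0,2\pi]$, where $(a_j)$ is a bounded real sequence. If $\sum|a_j|<\infty$, it is the only eigenvalue of a suitable pencil. Otherwise, for every pencil, it is an eigenvalue only on a null set.

Section \ref{QP} solves Problem \ref{pb QP}. The functions that occur are exactly those for which $0\in D$, $\phi(0)=0$, and $D$ is a countable union of compact sets on which $\phi$ is operator Lipschitz.

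Several of our tools are classical. The necessary conditions start from the identity \eqref{HF}, known as the integral Hellmann--Feynman formula \cite{KP}. The constructions use the kernel $(1-\PI{u}{v})^{-1}$ from Pick interpolation \cite{AM}, and a coupling to continuous spectrum as in Friedrichs' model \cite{Friedrichs}. The role of $F_\sigma$ sets is familiar from the point spectrum of a single operator \cite{Nik}. We do not study the restrictions that appear if $B$ is required to be compact.

\section{Preliminaries}\label{prelim}

Hilbert spaces are complex, and inner products are linear in the first variable. The spaces on which pencils act are always separable. We write $\mc{L}(\HH)$ for the bounded operators on $\HH$, $N(T)$ for the nullspace of $T$, and $|E|$ for the Lebesgue measure of $E\subseteq\RR$.

Given a set $X$ and a function $\kappa:X\times X\to\CC$, let $\gamma(\kappa)$ be the infimum of $\sup_s\|p(s)\|\cdot\sup_t\|q(t)\|$ over all the factorizations $\kappa(s,t)=\PI{p(s)}{q(t)}$ through a Hilbert space. Taking tensor products and direct sums, we get
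\begin{equation}\label{gamma}
\gamma(\kappa_1\kappa_2)\leq\gamma(\kappa_1)\gamma(\kappa_2)\qquad\text{and}\qquad\gamma\Big(\sum_{n}\kappa_n\Big)\leq\sum_n\gamma(\kappa_n).
\end{equation}

Let $E\subset\RR$ be compact. A continuous function $f:E\to\RR$ is \emph{operator Lipschitz} if there exists $L$ such that $\|f(X)-f(Y)\|\leq L\|X-Y\|$ for all selfadjoint $X,Y$ with spectra in $E$. We denote $f[s,t]=\frac{f(s)-f(t)}{s-t}$ for $s\neq t$, and
\[
[f]_E=\inf\{\gamma(\kappa):\ f(s)-f(t)=(s-t)\kappa(s,t)\ \text{for all $s,t\in E$}\}.
\]
The Lipschitz constant of $f$ is at most $[f]_E$. The next result combines the description of operator Lipschitz functions by Schur multipliers with the factorization of Schur multipliers, see \cite[\S\S 2.2, 3.1 and 3.3]{AP}.

\begin{thm}\label{OL}
A function $f:E\to\RR$ is operator Lipschitz if and only if $[f]_E<\infty$.
\end{thm}

Let $\BB$ be the space of continuous, compactly supported functions $g:\RR\to\RR$ such that
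\[
\|g\|_\BB:=\int_0^\infty\!\!\int_\RR\frac{|g(t+h)-2g(t)+g(t-h)|}{h^2}\,dt\,dh<\infty.
\]
These are the real, compactly supported functions of the Besov class $B^1_{1,1}$. We use one half of Peller's trace class criterion \cite[Chapter 6]{Peller}.

\begin{thm}\label{Peller}
If $g\in\BB$, then the integral operator with kernel $g[s,t]$ is of trace class on $L^2(\RR)$.
\end{thm}

We call a nonempty compact subset of $\RR$ \emph{elementary} if it is either a single point or perfect. By the Cantor--Bendixson theorem, every compact subset of $\RR$ is a countable union of elementary sets. On such sets the factorization in Theorem \ref{OL} can be normalized. The differentiability statement below goes back to Johnson and Williams \cite{JW}.

\begin{lema}\label{normal}
Let $E$ be elementary and assume that $[f]_E<L$. Then, there exist a separable Hilbert space $\UU$, a selfadjoint $J\in\mc{L}(\UU)$ with $\|J\|\leq4L$, and a weakly continuous map $u:E\to\UU$ with $\|u(s)\|\leq1/2$, such that:
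\begin{enumerate}[label=\roman*)]
\item $f(s)-f(t)=(s-t)\PI{Ju(s)}{u(t)}$ for all $s,t\in E$;
\item for each $\la\in E$, the vectors $Ju(t)$ with $t\neq\la$ span a dense subspace of $\UU$.
\end{enumerate}
In particular, if $E$ is perfect, then $f$ has the derivative $f'(t)=\PI{Ju(t)}{u(t)}$ along $E$ at every $t\in E$.
\end{lema}

\begin{proof}
For a single point take $\UU=\{0\}$. Assume that $E$ is perfect and that $L=1$. Write $f[s,t]=\PI{p(s)}{q(t)}$ for $s\neq t$, with $\|p(s)\|,\|q(t)\|\leq1$. For each $t\in E$ choose $t_n\to t$ in $E\setminus\{t\}$ such that $p(t_n)$ and $q(t_n)$ have weak limits $\tilde p(t)$ and $\tilde q(t)$. Since $f$ is continuous,
\[
\PI{\tilde p(s)}{q(t)}=\PI{p(s)}{\tilde q(t)}=\PI{\tilde p(s)}{\tilde q(t)}=f[s,t]\qquad\text{for $s\neq t$}.
\]
Let $\kappa(s,t)=\PI{\tilde p(s)}{\tilde q(t)}$, so that $\kappa(t,t)=\lim_nf[t_n,t]$. If $r_k\to t$ in $E\setminus\{t\}$, pass to a subsequence along which $q(r_k)$ has a weak limit $q'$. Then $\PI{p(s)}{q'}=f[s,t]$ for $s\neq t$, and
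\[
\lim_kf[t,r_k]=\PI{\tilde p(t)}{q'}=\lim_nf[t_n,t]=\kappa(t,t).
\]
Hence $\kappa$ is real, symmetric and separately continuous.

With $u_0(s)=8^{-1/2}(\tilde p(s),\tilde q(s))$ and $J_0(x,y)=4(y,x)$, we have $\kappa(s,t)=\PI{J_0u_0(s)}{u_0(t)}$. Let $J_1$ be the compression of $J_0$ to the closed span $\UU_1$ of $u_0(E)$. Define $\UU=\UU_1\ominus N(J_1)$ and $J=J_1|_\UU$, and let $u(s)$ be the projection of $u_0(s)$ onto $\UU$. Then $\kappa(s,t)=\PI{u(s)}{Ju(t)}$, and the vectors $Ju(t)$ span a dense subspace of $\UU$. Since $\kappa$ is separately continuous, $u$ is weakly continuous. This implies that $\UU$ is separable and, because $E$ is perfect, it also gives item {\it ii}.
\end{proof}

\begin{lema}\label{local}
Let $f:E\to\RR$ be operator Lipschitz and let $\eps>0$. Then, $E$ is a countable union of elementary sets such that, for each perfect set $E'$ among them, there is an affine function $\ell$ with
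\[
\sup_{E'}|f-\ell|<\eps\qquad\text{and}\qquad[f-\ell]_{E'}<\eps.
\]
Moreover, $\ell$ is a limit of affine functions which agree with $f$ at two distinct points of $E$.
\end{lema}

\begin{proof}
After separating countably many points, we may assume that $E$ is perfect. Take $u$ and $J$ as in Lemma \ref{normal}, and a sequence $(t_n)$ in $E$ such that the vectors $u_n=u(t_n)$ are norm dense in $u(E)$. For $\delta>0$, the sets $E_n=\{s\in E:\|u(s)-u_n\|\leq\delta\}$ are compact and they cover $E$. Let $\ell_n(s)=f(t_n)+f'(t_n)(s-t_n)$. Since
\[
(f-\ell_n)[s,t]=\PI{J(u(s)-u_n)}{u(t)}+\PI{Ju_n}{u(t)-u_n},
\]
we have $[f-\ell_n]_{E_n}\leq\delta\|J\|$. Also, $f-\ell_n$ vanishes at $t_n\in E_n$, so it is bounded on $E_n$ by $\delta\|J\|$ times the diameter of $E$. It remains to take $\delta$ small and to write each $E_n$ as a union of elementary sets.
\end{proof}

\section{The eigenvalues of a linear operator pencil}\label{eigen}

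In this section $B$ is always bounded. The operator $A$ is bounded unless we say otherwise. The definitions of $m_{A,B}$ and $\Sigma_p(A,B)$ make sense for any selfadjoint $A$.

\begin{Def}
An \emph{operator Lipschitz graph} is the graph of a real operator Lipschitz function on a compact subset of $\RR$. It has \emph{coefficients bounded by $C$} if any two of its points, distinct or not, lie on a line $\mu=a+b\la$ with $|a|\leq C$ and $|b|\leq C$. If only $|b|\leq C$ is required, we say that it has \emph{slopes bounded by $C$}.
\end{Def}

We start with the necessary conditions.

\begin{prop}\label{necessary}
Let $A$ be a possibly unbounded selfadjoint operator on $\HH$, and let $B\in\mc{L}(\HH)$ be selfadjoint. Then:
\begin{enumerate}[label=\roman*)]
\item $\{m_{A,B}\geq k\}$ is an $F_\sigma$ set for every $k\in\NN$;
\item $\Sigma_p(A,B)$ is a countable union of operator Lipschitz graphs with slopes bounded by $3\|B\|$. If $A$ is bounded, their coefficients are bounded by $3\max\{\|A\|,\|B\|\}$.
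\end{enumerate}
\end{prop}

\begin{proof}
For $e\in\HH$ and $r>0$, let $\Sigma(e,r)$ be the set of points $(\la,\mu)$ such that $N(A+\la B-\mu I)$ meets the closed ball with center $e$ and radius $r$. This set is closed, because the ball is weakly compact and the graph of $A$ is weakly closed.

Consider the tuples $(e_1,\dots,e_k,r)$, with $r$ rational and the $e_i$ in a fixed countable dense set, such that any vectors $x_1,\dots,x_k$ with $\|x_i-e_i\|\leq r$ are linearly independent. The set $\{m_{A,B}\geq k\}$ is the union of the corresponding sets $\bigcap_i\Sigma(e_i,r)$. This proves item {\it i}.

The set $\Sigma_p(A,B)$ is the union of the compact sets $\Gamma=\Sigma(e,1/8)\cap[-n,n]^2$, where $n\in\NN$ and $e$ runs through a countable dense subset of the unit sphere. Fix one of them, and for each of its points choose an eigenvector at distance at most $1/8$ from $e$. No two of these vectors are orthogonal, so $\Gamma$ is the graph of a function $f$ on a compact set $E$. Denote the chosen vectors by $x(s)=e+y(s)$, $s\in E$, and let
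\[
G(s,t)=\PI{x(s)}{x(t)},\quad\alpha(s,t)=\PI{Ax(s)}{x(t)},\quad\beta(s,t)=\PI{Bx(s)}{x(t)}.
\]
Since $G(s,t)-1=\PI{y(s)}{e}+\PI{e}{y(t)}+\PI{y(s)}{y(t)}$, we have $\gamma(G-1)<1/2$. By \eqref{gamma} and the geometric series, $\gamma(1/G)\leq2$. The eigenvalue equations give $\alpha+s\beta=f(s)G$ and $\alpha+t\beta=f(t)G$. Hence,
\begin{equation}\label{HF}
f(s)-f(t)=(s-t)\frac{\PI{Bx(s)}{x(t)}}{\PI{x(s)}{x(t)}},
\end{equation}
and $[f]_E\leq2\gamma(\beta)\leq3\|B\|$. By Theorem \ref{OL}, $f$ is operator Lipschitz. Finally, $(s,f(s))$ and $(t,f(t))$ lie on the line with coefficients $a=\re(\alpha/G)$ and $b=\re(\beta/G)$, which satisfy the stated bounds.
\end{proof}

\begin{obs}
The first order formula of perturbation theory survives on these graphs. Suppose that $s_n\to t$ in $E\setminus\{t\}$, that $f[s_n,t]\to b$, and that $x(s_n)$ converges weakly to $x$. Then $x$ is a nonzero vector of $N(A+tB-f(t)I)$. For every $y$ in this eigenspace we have $\PI{Bx(s_n)}{y}=f[s_n,t]\PI{x(s_n)}{y}$, so $\PI{Bx}{y}=b\PI{x}{y}$. Thus, $b$ is an eigenvalue of the compression of $B$ to the eigenspace.
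\end{obs}

\subsection{Pencils with a prescribed eigenvalue}\label{model}

The converse is proved in two steps. We first build a pencil which has the required eigenvectors, and then we remove all the other ones.

Fix an elementary set $E$, an operator Lipschitz function $f:E\to\RR$, and a bounded open set $U\subset\RR$. Extend $f$ to $\RR$ without increasing its supremum norm or its Lipschitz constant, and take $\UU$, $J$ and $u$ as in Lemma \ref{normal}. In the Fock space $\FF=\CC\omega\oplus\UU\oplus\UU^{\otimes2}\oplus\cdots$, where $\|\omega\|=1$, consider the vectors
\[
\Omega(s)=\omega\oplus u(s)\oplus u(s)^{\otimes2}\oplus\cdots,\qquad s\in E.
\]
Let $\hat J$ be the operator which acts as $J$ on the first tensor factor. For $v\in\UU$, let $a_v(w_1\otimes\cdots\otimes w_n)=\PI{w_1}{v}w_2\otimes\cdots\otimes w_n$, the empty product being $\omega$. Both operators vanish on $\omega$. Then $\|a_v\|\leq\|v\|$, and
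\begin{equation}\label{fock}
a_v\Omega(s)=\PI{u(s)}{v}\Omega(s),\qquad\langle\hat J\Omega(s),\Omega(t)\rangle=\PI{Ju(s)}{u(t)}\PI{\Omega(s)}{\Omega(t)}.
\end{equation}

Let $H^1_0(U)$ be the closure of $C_c^\infty(U)$ in the norm $(\|\varphi\|_2^2+\|\varphi'\|_2^2)^{1/2}$. It contains every Lipschitz function which vanishes outside $U$. Let $k_s$ be its reproducing kernel, i.e.\ $\PI{\varphi}{k_s}=\varphi(s)$. Note that $k_s\neq0$ if and only if $s\in U$. If $g$ is a real Lipschitz function, the multiplication operator $M_g$ has norm at most $\sup_U|g|+\|g'\|_\infty$, and $M_g^*k_s=g(s)k_s$. Define
\[
x(s)=\Omega(s)\otimes k_s,\qquad\M=\overline{\operatorname{span}}\,\{x(s):\ s\in E\cap U\}\subseteq\FF\otimes H^1_0(U).
\]
The operators $I\otimes M_g^*$ leave $\M$ invariant. Let $S,F\in\mc{L}(\M)$ be the restrictions corresponding to $g(s)=s$ and to $g=f$. Thus,
\[
Sx(s)=s\,x(s)\qquad\text{and}\qquad Fx(s)=f(s)x(s).
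\]
Finally, let $B_0$ be the compression of $\hat J\otimes I$ to $\M$, and let $A_0=F-B_0S$.

\begin{lema}\label{block}
With the above notation:
\begin{enumerate}[label=\roman*)]
\item $A_0$ and $B_0$ are selfadjoint, and $(A_0+sB_0)x(s)=f(s)x(s)$ for $s\in E\cap U$;
\item $N(S-\la I)=\CC x(\la)$ if $\la\in E\cap U$, and $N(S-\la I)=\{0\}$ for every other $\la\in\RR$.
\end{enumerate}
\end{lema}

\begin{proof}
The eigenvalue equation and the selfadjointness of $B_0$ are immediate. By \eqref{fock},
\[
\PI{(A_0-A_0^*)x(s)}{x(t)}=\big(f(s)-f(t)-(s-t)\PI{Ju(s)}{u(t)}\big)\PI{x(s)}{x(t)}=0,
\]
which proves item {\it i}.

Suppose that $\psi\in H_0^1(U)$ is orthogonal to $(s-\la)\varphi(s)$ for every $\varphi\in C_c^\infty(U)$. Then $\psi$ is orthogonal to every test function vanishing at $\la$, so $\psi\in\CC k_\la$. Expanding in an orthonormal basis of $\FF$, we see that every nonzero $y\in N(S-\la I)$ has the form $y=\xi\otimes k_\la$. In particular $\la\in U$. Also $\la\in E$. Otherwise there is a test function $\varphi$ which vanishes on $E$ but not at $\la$, and $\xi\otimes\varphi$ is orthogonal to $\M$ but not to $y$.

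It remains to identify $\xi$. Given $t\in E$, let $v=Ju(t)$. By \eqref{fock},
\[
(a_v\otimes I)(S-tI)=F-f(t)I
\]
on each $x(s)$, and hence on $\M$. Applying this identity to $y$ with $t\neq\la$, we get
\[
a_v\xi=f[\la,t]\,\xi=\PI{u(\la)}{v}\xi.
\]
By item {\it ii} of Lemma \ref{normal}, $a_v\xi=\PI{u(\la)}{v}\xi$ for every $v\in\UU$. This means that the components of $\xi$ satisfy $\xi_{n+1}=u(\la)\otimes\xi_n$, i.e.\ $\xi\in\CC\Omega(\la)$.
\end{proof}

The pencil $A_0+\la B_0$ may have many other eigenvectors. The next lemma removes them, for all values of $\la$ at once.

\begin{lema}\label{filter}
Let $A_0,B_0,S\in\mc{L}(\M)$ have norms at most $c$, where $c\geq1$, and assume that $A_0$ and $B_0$ are selfadjoint. Then, there exist selfadjoint operators $A$ and $B$ on a separable Hilbert space containing $\M$, with norms at most $5c$, such that for all $\la,\mu\in\RR$,
\[
N(A+\la B-\mu I)=N(A_0+\la B_0-\mu I)\cap N(S-\la I).
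\]
\end{lema}

\begin{proof}
Let $\mathbb{D}$ be the unit disc with normalized area measure and coordinates $(\tau_1,\tau_2)$. Let $V:\M\to L^2(\mathbb{D};\M)$ be the isometry onto the constant functions. On $\M\oplus L^2(\mathbb{D};\M)$ define
\[
A+\la B=\begin{bmatrix}A_0+\la B_0&(S-\la I)^*V^*\\ V(S-\la I)&4c(\tau_1+\la\tau_2)\end{bmatrix}.
\]
The norm bounds and the inclusion $\supseteq$ are clear.

Fix $\la$ and let $r=4c(1+\la^2)^{1/2}$. Both $A_0+\la B_0$ and $S-\la I$ have norm at most $r/\sqrt8$. After a rotation of $\mathbb{D}$, the lower right entry is $r\tau_1$. If $(y,z)\in N(A+\la B-\mu I)$, the second row reads
\[
(\mu-r\tau_1)z(\tau)=(S-\la I)y\qquad\text{for almost every $\tau\in\mathbb{D}$}.
\]
If $|\mu|<r$, then $(\mu-r\tau_1)^{-1}$ is not square integrable. Hence $(S-\la I)y=0$ and $z=0$, and the first row gives $(A_0+\la B_0)y=\mu y$.

If $|\mu|\geq r$, then $V^*z=\vartheta(S-\la I)y$ for a scalar $\vartheta$ with
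\[
|\vartheta|\leq\frac2{\pi r}\int_{-1}^1\frac{\sqrt{1-t^2}}{1-t}\,dt=\frac2r.
\]
The first row gives $r\|y\|\leq(r/\sqrt8+r/4)\|y\|$. Therefore $y=0$ and $z=0$.
\end{proof}

\begin{cor}\label{piece}
For each $R>0$ there exists $\eps(R)>0$ with the following property. Let $E\subset(-R,R)$ be elementary, let $U\subseteq\RR$ be open, and let $\ell(\la)=a+b\la$. Assume that $f:E\to\RR$ satisfies $\sup_E|f-\ell|<\eps(R)$ and $[f-\ell]_E<\eps(R)$. Then, the indicator function of the graph of $f|_{E\cap U}$ equals $m_{A,B}$ for some selfadjoint $A,B$ with $\|A-aI\|\leq1$ and $\|B-bI\|\leq1$.
\end{cor}

\begin{proof}
We may assume that $U\subseteq(-R,R)$. Let $c=4R+6$ and $\eps=\eps(R)=1/(5c)$, and apply the construction to $(f-\ell)/\eps$. Then $\|S\|\leq R+1$, $\|F\|\leq2$, $\|B_0\|\leq4$ and $\|A_0\|\leq c$. By Lemma \ref{block}, it suffices to multiply the pencil of Lemma \ref{filter} by $\eps$ and to add $\ell(\la)I$.
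\end{proof}

\subsection{The characterization}

We can now solve Problem \ref{pb eig}.

\begin{thm}\label{main}
Let $m:\RR^2\to\{0,1,2,\dots,\infty\}$. There exist bounded selfadjoint operators $A$ and $B$ on a separable Hilbert space such that $m=m_{A,B}$ if and only if the following conditions hold:
\begin{enumerate}[label=\roman*)]
\item $\{m\geq k\}$ is an $F_\sigma$ set for every $k\in\NN$;
\item for some $C>0$, the set $\{m\geq1\}$ is covered by countably many operator Lipschitz graphs with coefficients bounded by $C$.
\end{enumerate}
The same statement holds for pencils with $A$ possibly unbounded and $B$ bounded, if ``coefficients'' is replaced by ``slopes''.
\end{thm}

\begin{proof}
The necessity is Proposition \ref{necessary}. For the sufficiency, note that $m_{A,B}$ is additive under direct sums, and that $m$ is the sum of the indicator functions of the sets $\{m\geq k\}$, $k\geq1$. Thus, it is enough to realize the indicator function of an $F_\sigma$ set $\Sigma\subseteq\{m\geq1\}$ with $\|A\|,\|B\|\leq C+1$. If $\Sigma$ is empty, take $B=0$ and a selfadjoint contraction $A$ without eigenvalues.

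Intersecting the given graphs with closed sets whose union is $\Sigma$, we write $\Sigma$ as a countable union of operator Lipschitz graphs with coefficients bounded by $C$. Each of them lies over some interval $(-R,R)$, and we apply Lemma \ref{local} to it with $\eps=\eps(R)$. We obtain $\Sigma=\bigcup_n\Gamma_n$, where $\Gamma_n$ is a graph over an elementary set $E_n$ which satisfies the hypotheses of Corollary \ref{piece} for a line with $|a|,|b|\leq C$. Indeed, if $E_n$ is perfect, this line is a limit of chords of the original graph. If $E_n$ is a point, it is given by the definition of bounded coefficients.

The sets $\Gamma_n\setminus(\Gamma_1\cup\dots\cup\Gamma_{n-1})$ form a partition of $\Sigma$. The $n$-th one is relatively open in $\Gamma_n$, so it is the part of $\Gamma_n$ lying over $E_n\cap U_n$ for some open set $U_n$. By Corollary \ref{piece}, its indicator function is $m_{A_n,B_n}$ with $\|A_n\|,\|B_n\|\leq C+1$. Take $A=\bigoplus_nA_n$ and $B=\bigoplus_nB_n$.

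If only the slopes are bounded, we still have $\|B_n\|\leq C+1$, and $\bigoplus_nA_n$ is selfadjoint on its natural domain.
\end{proof}

\begin{cor}\label{sets}
A set $\Sigma\subseteq\RR^2$ equals $\Sigma_p(A,B)$ for some bounded selfadjoint $A$ and $B$ if and only if it is a countable union of operator Lipschitz graphs with uniformly bounded coefficients. In this case, the pencil can be chosen so that all its eigenvalues are simple.
\end{cor}

\section{On the smoothness of the eigenvalue curves}\label{smooth}

We now translate Theorem \ref{main} into conditions on finite differences.

\subsection{Eigenvalues with H\"older continuous eigenvectors}

Wigner's $2n+1$ rule says that an eigenvector known to order $n$ determines the eigenvalue to order $2n+1$. The next result is a fractional version of this rule, together with its converse.

\begin{thm}\label{holder}
Let $0<\alpha<1/2$, and let $f$ be a real function on a nondegenerate compact interval $E$. The following conditions are equivalent:
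\begin{enumerate}[label=\roman*)]
\item there exist bounded selfadjoint $A,B$ and an $\alpha$-H\"older map $x:E\to\HH\setminus\{0\}$ such that $(A+\la B)x(\la)=f(\la)x(\la)$ for all $\la\in E$;
\item $f$ is differentiable and $f'$ is $2\alpha$-H\"older.
\end{enumerate}
In this case, the pencil can be chosen so that $m_{A,B}$ is the indicator function of the graph of $f$.
\end{thm}

\begin{proof}
{\it i$\to$ii.} The function $f$ is continuous. Near the diagonal, $\PI{x(s)}{x(t)}$ is bounded away from zero and \eqref{HF} holds. Let $s,s',t,t'$ be consecutive points of $E$ with a small spacing $h$. On $\{s,s'\}\times\{t,t'\}$, the numerator and the denominator in \eqref{HF} oscillate by $O(h^\alpha)$, and their mixed second differences are $O(h^{2\alpha})$. By Taylor's formula, their quotient satisfies
\[
f[s,t]-f[s',t]-f[s,t']+f[s',t']=O(h^{2\alpha}).
\]
The left-hand side equals $\Delta_h^3f(s)/(6h)$, where $\Delta^3_h$ is the third difference with step $h$. Hence $\Delta_h^3f=O(h^{1+2\alpha})$ uniformly. Since $1<1+2\alpha<2$, this is the classical description of $C^{1,2\alpha}$ by finite differences, see \cite{DL}.

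\smallskip
\noindent{\it ii$\to$i.} We use a pseudoanalytic extension, cf.\ \cite{Dynkin} and \cite[\S3.8]{AP}. Extend $f$ to a compactly supported function in $C^{1,2\alpha}(\RR)$. Take $\chi\in C_c^\infty(\RR)$ equal to $1$ near $0$, and for $z=\xi+i\eta$ define
\[
\tilde f(z)=\chi(\eta)\big(f(\xi)+i(f(\xi+\eta)-f(\xi))\big).
\]
Then $\tilde f\in C^1_c(\CC)$ and $\bar\partial\tilde f=-\pi|\eta|^{2\alpha}\psi$ with $\psi$ bounded. Let $\nu$ be the measure $|\eta|^{2\alpha}d\xi\,d\eta$ on a disc containing the support of $\tilde f$. By the Cauchy--Pompeiu formula,
\[
f[s,t]=\int\frac{\psi(z)\,d\nu(z)}{(s-z)(t-z)}=\PI{p(s)}{q(t)}_{L^2(\nu)},
\]
where $p(s)=(s-z)^{-1}$ and $q(t)=\overline{\psi\,p(t)}$. These maps are bounded and $\alpha$-H\"older on $E$, because
\[
\|p(s)-p(t)\|^2\leq|s-t|^2\int_\CC\frac{|\eta|^{2\alpha}\,d\xi\,d\eta}{|z-s|^2|z-t|^2}=C_\alpha|s-t|^{2\alpha}.
\]
Starting from $p$ and $q$, the proof of Lemma \ref{normal} gives $u$ as a bounded linear image of $(p,q)$. Thus $u$ and $\Omega$ are $\alpha$-H\"older. Also, $\|k_s-k_t\|\leq|s-t|^{1/2}$, so $x(s)=\Omega(s)\otimes k_s$ is $\alpha$-H\"older. Now apply Lemmas \ref{block} and \ref{filter}, with $U$ a bounded open interval containing $E$.
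\end{proof}

\subsection{Eigenvalues for almost every parameter}

Peller showed that an operator Lipschitz function on the line belongs locally to $B^1_{1,1}$, see \cite[\S1.5]{AP}. The graphs in Theorem \ref{main} lie over arbitrary compact sets, which may have empty interior. Thus, we need a version of his result which only uses the values of $f$ on such a set.

\begin{prop}\label{lusin}
Let $f:E\to\RR$ be operator Lipschitz. Then, up to a null set, $E$ is a countable union of compact sets on each of which $f$ agrees with an absolutely continuous function in $\BB$.
\end{prop}

\begin{proof}
We may assume that $E$ is perfect. By Lemma \ref{normal},
\begin{equation}\label{uv}
f(s)-f(t)=(s-t)\PI{u(s)}{v(t)},\qquad s,t\in E,
\end{equation}
where $u$ and $v=Ju$ belong to $L^2(E;\UU)$. Fix $r_0=2^{-j_0}$ and consider the compact set
\[
K=\{t\in E:\ |E\cap[t-r,t+r]|\geq r\ \text{for all $0<r\leq r_0$}\}.
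\]
By Lebesgue's density theorem, these sets exhaust $E$ up to a null set as $j_0\to\infty$. So it suffices to extend $f|_K$. In what follows $C$ denotes absolute constants, and all the integrals are taken over $E$.

A \emph{node} is a pair $Q=(c,r)$ with $r=2^{-j}\leq r_0$, $c\in r\mathbb{Z}$ and $\dist(c,K)<r$. We associate to it the variable $\tau=(t-c)/r$. A \emph{$Q$-bump} is a real Lipschitz function $\theta$ supported in $\{|\tau|\leq3\}$, with $|\theta|\leq C/r$ and $|\theta'|\leq C/r^2$. It is \emph{balanced} if $\int\theta=0$.

\smallskip
\noindent{\it Step 1: local polynomials.} For every node, $|E\cap\{|\tau|\leq2\}|\geq r$. By Lagrange interpolation, the coefficients of a quadratic polynomial are bounded by $C$ times its supremum on any subset of $[-2,2]$ of measure at least $1/2$. Hence, the Gram matrix of $1,\tau,\tau^2$ with respect to the weight $r^{-1}(3-|\tau|)_+$ on $E$ has an inverse of norm at most $C$. Multiplying the dual basis by this weight, we get $Q$-bumps $\chi_0,\chi_1,\chi_2$ such that
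\[
\int\tau^i\chi_k=\delta_{ik},\qquad i,k=0,1,2.
\]
Define $p_Q=\sum_k\big(\int f\chi_k\big)\tau^k$. The linear map $f\mapsto p_Q$ fixes the polynomials of degree at most two.

\smallskip
\noindent{\it Step 2: cancellation in both variables.} Write $\Lambda(\theta_1,\theta_2)=\PI{\int u\theta_1}{\int v\theta_2}$. Integrating \eqref{uv} against $\theta_1(s)\theta_2(t)$ gives
\[
\int f\theta_1\int\theta_2-\int\theta_1\int f\theta_2=r\big(\Lambda(\tau\theta_1,\theta_2)-\Lambda(\theta_1,\tau\theta_2)\big).
\]
Let $\psi$ be a $Q$-bump with $\int\tau^i\psi=0$ for $i=0,1,2$. Adding the above identities for the pairs $(\psi,\chi_0)$ and $(\tau\psi,\chi_1)$, we obtain
\begin{equation}\label{cancel}
\int f\psi=r\big(\Lambda(\tau^2\psi,\chi_1)+\Lambda(\tau\psi,\chi_0-\tau\chi_1)-\Lambda(\psi,\tau\chi_0)\big).
\end{equation}
All six arguments of $\Lambda$ in \eqref{cancel} are balanced $Q$-bumps.

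\smallskip
\noindent{\it Step 3: summation over the nodes.} Choose a balanced $Q$-bump $\theta_Q$ for each node. If $Q'=(c',r')$ and $r'=2^{-k}r$ with $k\geq0$, then
\[
(rr')^{1/2}\Big|\int\theta_Q\theta_{Q'}\Big|=(rr')^{1/2}\Big|\int\big(\theta_Q-\theta_Q(c')\big)\theta_{Q'}\Big|\leq C\,2^{-3k/2}.
\]
The support of $\theta_Q$ meets at most $C2^k$ supports at the scale $2^{-k}r$, and at most $C$ supports at each larger scale. Thus, the Gram matrix of the functions $r^{1/2}\theta_Q$ in $L^2(E)$ has uniformly bounded absolute row sums, and it defines a bounded operator on $\ell^2$. Applying the resulting Bessel inequality to each coordinate of $u$, we get
\[
\sum_Qr\,\Big\|\int u\theta_Q\Big\|^2\leq C\int\|u\|^2,
\]
and the same holds for $v$. By \eqref{cancel} and the Cauchy--Schwarz inequality,
\begin{equation}\label{sum}
\sum_Q\Big|\int f\psi_Q\Big|<\infty
\end{equation}
whenever each $\psi_Q$ is a $Q$-bump orthogonal to $1,\tau,\tau^2$ in $L^2(E)$.

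\smallskip
\noindent{\it Step 4: the extension.} Take a nonnegative $\eta\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb{Z}}\eta(t-k)=1$, and let $\eta_Q(t)=\eta((t-c)/r)$. Write $Q'\prec Q$ if $r'=r/2$ and $\eta_Q\eta_{Q'}\not\equiv0$. For each $Q$ there are at most $C$ such nodes $Q'$.

Let $d(Q,Q')$ be the sum of the absolute values of the coefficients of $p_{Q'}-p_Q$, as a polynomial in the variable $\tau$ of $Q$. Each coefficient has the form $\int f\psi$ for a $Q$-bump $\psi$. This bump is orthogonal to $1,\tau,\tau^2$, because both maps $f\mapsto p_Q$ and $f\mapsto p_{Q'}$ fix the quadratic polynomials. By \eqref{sum}, $\sum_{Q'\prec Q}d(Q,Q')<\infty$. Define
\[
g=\sum_{Q:\,r=r_0}\eta_Qp_Q+\sum_{Q'\prec Q}\eta_Q\eta_{Q'}(p_{Q'}-p_Q).
\]
The first sum is finite. In the variable $\tau$, a term of the second one is supported in $[-1,1]$ and has $C^2$ norm at most $Cd(Q,Q')$. The quantities $\|g\|_\infty$, $\|g'\|_1$ and $\|g\|_\BB$ are invariant under translations and dilations of the variable. Hence the series converges absolutely in each of them, and $g$ is an absolutely continuous function in $\BB$.

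Finally, let $t\in K$. Every pair $(c,r)$ of the grid with $\eta((t-c)/r)\neq0$ is a node. So the series telescopes at $t$, and
\[
g(t)=\lim_{j\to\infty}\sum_{Q:\,r=2^{-j}}\eta_Q(t)p_Q(t).
\]
If $\eta_Q(t)\neq0$ then $|p_Q(t)-f(t)|\leq C[f]_E\,r$, since $f\mapsto p_Q$ fixes the constants. Therefore $g(t)=f(t)$.
\end{proof}

The opposite direction follows from Theorem \ref{Peller}.

\begin{lema}\label{lusin2}
If $g\in\BB$ then, up to a null set, $\RR$ is a countable union of compact sets on which $g$ is operator Lipschitz.
\end{lema}

\begin{proof}
The singular value decomposition of the operator in Theorem \ref{Peller} gives $p,q\in L^2(\RR;\ell^2)$ such that $g(s)-g(t)=(s-t)\PI{p(s)}{q(t)}$ for almost every $(s,t)$. By Lusin's theorem, almost all of $\RR$ is covered by countably many compact sets $K$ on which $p$ and $q$ are continuous. Replace each $K$ by the support of the restriction of Lebesgue measure to $K$. Then the identity holds everywhere on $K\times K$ by continuity, and $[g]_K<\infty$.
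\end{proof}

\begin{thm}\label{ae}
Given a bounded set $\Sigma\subset\RR^2$, the following conditions are equivalent:
\begin{enumerate}[label=\roman*)]
\item there exist bounded selfadjoint $A,B$ and a null set $Z\subset\RR$ such that every $(\la,\mu)\in\Sigma$ with $\la\notin Z$ belongs to $\Sigma_p(A,B)$;
\item there exist a sequence $(g_n)$ in $\BB$, a constant $C$ and a null set $Z\subset\RR$ such that every $(\la,\mu)\in\Sigma$ with $\la\notin Z$ satisfies, for some $n$,
\[
\mu=g_n(\la),\qquad g_n'(\la)\ \text{exists},\qquad|g_n'(\la)|\leq C.
\]
\end{enumerate}
The implication {\it i$\to$ii} also holds if $\Sigma$ and $A$ are unbounded.
\end{thm}

\begin{proof}
{\it i$\to$ii.} Apply Proposition \ref{lusin} to each graph in Proposition \ref{necessary}. Suppose that $f=g$ on a compact set $K$, with $g$ absolutely continuous. Almost every point of $K$ is a non-isolated point at which $g'$ exists. At such a point $g'$ is a limit of slopes of chords of $f$, so $|g'|\leq3\|B\|$.

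\smallskip
\noindent{\it ii$\to$i.} If $|g_n'(\la)|\leq C$, then there exists $k\in\NN$ such that $|g_n(s)-g_n(\la)|\leq(C+1)|s-\la|$ whenever $|s-\la|\leq1/k$. Sort these points $\la$ according to $k$, cut the resulting sets into parts of diameter at most $1/k$, and take closures. This covers $\{|g_n'|\leq C\}$ by countably many compact sets on which $g_n$ has Lipschitz constant at most $C+1$.

Intersect them with the sets given by Lemma \ref{lusin2}, and intersect the corresponding graphs with a closed square containing $\Sigma$. We get countably many operator Lipschitz graphs in a fixed square, with slopes bounded by $C+1$. Hence their coefficients are uniformly bounded. They cover $\Sigma$ outside a null set of parameters, and Corollary \ref{sets} completes the proof.
\end{proof}

The following example shows that the transition can be abrupt.

\begin{example}\label{lacunary}
Given a bounded real sequence $(a_j)$, let
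\[
f(\la)=\sum_{j\geq1}a_j2^{-j}\cos(2^j\la),\qquad\la\in[0,2\pi].
\]
If $\sum|a_j|<\infty$ then $f$ is operator Lipschitz, because $\|e^{iaX}-e^{iaY}\|\leq|a|\,\|X-Y\|$. By Theorem \ref{main}, there is a bounded pencil whose eigenvalue set is the graph of $f$.

If $\sum|a_j|=\infty$, we claim that $f$ agrees with any given $g\in\BB$ only on a null set. By Theorem \ref{ae}, it follows that for every pencil, even with $A$ unbounded, $f(\la)$ is an eigenvalue of $A+\la B$ only for a null set of $\la$.

Indeed, suppose that $f=g$ on a set $E\subseteq[0,2\pi]$ with $|E|>0$. By Zygmund's estimates for lacunary series \cite[Chapter V, \S\S6 and 8]{Zygmund}, there exist $N$ and $c>0$ such that $\int_E|p|\geq c\|p\|_{L^2(0,2\pi)}$ for every square integrable $p(t)=\sum_{j\geq N}b_j\cos(2^jt)$. Subtracting a smooth function, we may assume that $a_j=0$ for $j<N$. The second difference of $f$ with step $h$ is
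\[
p_h(t)=-4\sum_{j\geq N}a_j2^{-j}\sin^2(2^{j-1}h)\cos(2^jt).
\]
It agrees with that of $g$ on $E_h=\{t\in E:t\pm h\in E\}$, and $|E\setminus E_h|\to0$ as $h\to0$. Hence, for large $j$ and $2^{-j}\leq h\leq2^{1-j}$,
\[
\int_{E_h}|p_h|\geq\big(c-|E\setminus E_h|^{1/2}\big)\|p_h\|_{L^2(0,2\pi)}\geq c'|a_j|2^{-j},
\]
with $c'>0$. Integrating against $h^{-2}dh$ gives $\|g\|_\BB=\infty$, a contradiction.

For $a_j=1/j$ the function $f$ is absolutely continuous, so it agrees with a $C^1$ function outside a set of arbitrarily small measure \cite{Whitney}. Thus, there are $C^1$ functions which are not eigenvalues of any pencil, not even almost everywhere.
\end{example}

\section{The stationary values of a regularized QP1EQC}\label{QP}

We turn to Problem \ref{pb QP}. The functional $\Phi_\rho$ in \eqref{lagr} is both the Lagrangian of the QP1EQC and its regularization with parameter $\rho$. Its stationary points are the solutions of the normal equation
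\begin{equation}\label{normal eq}
(A+\rho B)x=Aw_0+\rho Bz_0.
\end{equation}
Recall that $D$ is the set of parameters for which \eqref{normal eq} is solvable. Two solutions differ by a vector in $N(A+\rho B)$, so $\Phi_\rho$ takes the same value $\phi(\rho)$ at all of them. We call $\phi:D\to\RR$ the \emph{stationary value function} of $(A,B,w_0,z_0)$. It is analytic on the open interval where $A+\rho B$ is positive definite, which is described in \cite{GMM}. In general, we have the following result.

\begin{thm}\label{thm QP}
Let $D\subseteq\RR$ and $\phi:D\to\RR$. The following conditions are equivalent:
\begin{enumerate}[label=\roman*)]
\item $\phi$ is the stationary value function of some $(A,B,w_0,z_0)$, where $A$ and $B$ are bounded selfadjoint operators on a separable Hilbert space;
\item $0\in D$, $\phi(0)=0$, and $D$ is a countable union of compact sets on each of which $\phi$ is operator Lipschitz.
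\end{enumerate}
In this case, $A$ and $B$ can be chosen indefinite, and $z_0=0$.
\end{thm}

\begin{proof}
{\it i$\to$ii.} For $\rho=0$ the vector $w_0$ solves \eqref{normal eq}, and $\phi(0)=0$. Let $E_n$ be the set of $\rho\in[-n,n]$ for which \eqref{normal eq} has a solution $x_\rho$ with $\|x_\rho\|\leq n$. These sets cover $D$, and they are compact by weak compactness of balls. For $s\in E_n$, the expression
\[
\PI{A(x_s-w_0)}{y-w_0}+s\PI{B(x_s-z_0)}{y-z_0}
\]
does not depend on $y$, so it equals $\phi(s)$. Take $y=x_t$, and subtract the complex conjugate of the same identity with $s$ and $t$ interchanged. We get
\[
\phi(s)-\phi(t)=(s-t)\PI{B(x_s-z_0)}{x_t-z_0},\qquad s,t\in E_n.
\]
By Theorem \ref{OL}, $\phi$ is operator Lipschitz on $E_n$.

\smallskip
\noindent{\it ii$\to$i.} A direct sum of problems is solvable only where all its summands are, so here the pieces have to be coupled. Write $D=\bigcup_nE_n$, where each $E_n$ is elementary and $\phi|_{E_n}$ is operator Lipschitz. Let $K_n=E_1\cup\dots\cup E_{n-1}$. Let $U_n$ be the complement of $K_n$ in a bounded open interval containing $E_n$. The sets $D_n=E_n\cap U_n$ form a partition of $D$.

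Apply the construction of Subsection \ref{model} to $E_n$, $\phi|_{E_n}$ and $U_n$. Denote the resulting objects with the index $n$. In particular, $f_n$ is the Lipschitz extension of $\phi|_{E_n}$. Let $\Pi_n$ be the orthogonal projection onto $\M_n$, and define
\[
h_n(s)=\dist(s,\RR\setminus U_n)^2,\qquad e_n=\Pi_n(\omega\otimes h_n).
\]
Then $\PI{x_n(s)}{e_n}=h_n(s)>0$ for $s\in D_n$.

We claim that for each $\rho\in D$ there exists $y_n(\rho)\in\M_n$ such that
\begin{equation}\label{adjoint}
(S_n-\rho I)^*y_n(\rho)=(F_n-\phi(\rho)I)^*e_n,
\end{equation}
and that $\|y_n(\rho)\|\leq C_n$ for all $\rho\in K_n$, for some constant $C_n$. Equation \eqref{adjoint} means that
\[
(s-\rho)\PI{x_n(s)}{y_n(\rho)}=(\phi(s)-\phi(\rho))h_n(s)\qquad\text{for all $s\in D_n$}.
\]
There are three cases.
\begin{itemize}
\item If $\rho\in K_n$, then $\dist(s,\RR\setminus U_n)\leq|s-\rho|$. Hence $h_n(s)/(s-\rho)$, defined as zero outside $U_n$, has Lipschitz constant at most $3$. Since $\phi$ is bounded on $K_n$, the functions $g(s)=(f_n(s)-\phi(\rho))h_n(s)/(s-\rho)$ are bounded in $H_0^1(U_n)$, uniformly in $\rho\in K_n$. Take $y_n(\rho)=\Pi_n(\omega\otimes g)$.
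\item If $\rho\in E_n\setminus K_n$, take $y_n(\rho)=\Pi_n(J_nu_n(\rho)\otimes h_n)$.
\item If $\rho\notin K_n\cup E_n$, then $s\mapsto\phi[s,\rho]$ is Lipschitz on $E_n$. Extend it to a real Lipschitz function $g$ on $\RR$, and take $y_n(\rho)=\Pi_n(\omega\otimes gh_n)$.
\end{itemize}
This proves the claim.

On $\M=\bigoplus_n\M_n$ consider the bounded pencil
\[
T(\rho)=T_0-\rho T_1=\bigoplus_n\delta_n(S_n-\rho I),\qquad\delta_n=(1+\|S_n\|)^{-1}.
\]
Choose $\eps_n>0$ such that $\eps_n(\|e_n\|+\|F_n^*e_n\|+C_n/\delta_n)\leq2^{-n}$, and define
\[
e=\bigoplus_n\eps_ne_n,\qquad d=\bigoplus_n\eps_nF_n^*e_n,\qquad y(\rho)=\bigoplus_n\frac{\eps_n}{\delta_n}\,y_n(\rho).
\]
These vectors belong to $\M$, because each $\rho\in D$ lies in $K_n$ for all but finitely many $n$. By \eqref{adjoint}, $T(\rho)^*y(\rho)=d-\phi(\rho)e$ for every $\rho\in D$.

On $\HH=\M\oplus\M\oplus\CC$ consider the functional
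\[
\Psi_\rho(x,y,\zeta)=\re\big(\PI{x}{d}-\PI{T(\rho)x}{y}-\bar\zeta(\PI{x}{e}-1)\big).
\]
Its stationary points are the solutions of
\[
T(\rho)x=0,\qquad\PI{x}{e}=1,\qquad T(\rho)^*y+\zeta e=d.
\]
If $\rho\notin D$, then $N(T(\rho))=\{0\}$ by Lemma \ref{block}, and there is no solution. If $\rho\in D_n$, a solution is given by a multiple $x$ of $x_n(\rho)$, together with $y=y(\rho)$ and $\zeta=\phi(\rho)$. The stationary value is
\[
\re\PI{x}{d}=\re\PI{x}{T(\rho)^*y(\rho)+\phi(\rho)e}=\phi(\rho).
\]

Finally, let $A$ and $B$ be the selfadjoint operators on $\HH$ with quadratic forms $-\re(\PI{T_0x}{y}+\PI{x}{\zeta e})$ and $\re\PI{T_1x}{y}$, respectively. Both forms are nonzero and change sign with $x$, so $A$ and $B$ are indefinite. Let $w_0$ be a stationary point of $\Psi_0$. Since $\Psi_0(w_0)=\phi(0)=0$, we have
\[
\Psi_\rho(v)=\PI{A(v-w_0)}{v-w_0}+\rho\PI{Bv}{v},\qquad v\in\HH,
\]
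which is \eqref{lagr} with $z_0=0$.
\end{proof}

For example, the proof of Theorem \ref{holder} shows that a function on $\RR$ with a locally H\"older continuous derivative is operator Lipschitz on compact intervals. Hence, if it vanishes at the origin, it is the stationary value function of a QP1EQC. On the other hand, by Proposition \ref{lusin}, the function in Example \ref{lacunary} with $\sum|a_j|=\infty$ agrees with any stationary value function only on a null set.

\begin{thebibliography}{99}

\bibitem{AM} J. Agler, J. E. McCarthy, \emph{Pick Interpolation and Hilbert Function Spaces}, American Mathematical Society, Providence, 2002.

\bibitem{AHM} S. Agmon, I. Herbst, S. Maad Sasane, Persistence of embedded eigenvalues, J. Funct. Anal. 261 (2011), 451--477.

\bibitem{AP} A. B. Aleksandrov, V. V. Peller, Operator Lipschitz functions, Russian Math. Surveys 71 (2016), 605--702; arXiv:1611.01593.

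\bibitem{DL} R. A. DeVore, G. G. Lorentz, \emph{Constructive Approximation}, Springer, Berlin, 1993.

\bibitem{Donoghue} W. F. Donoghue, On the perturbation of spectra, Comm. Pure Appl. Math. 18 (1965), 559--579.

\bibitem{Dynkin} E. M. Dyn'kin, The pseudoanalytic extension, J. Anal. Math. 60 (1993), 45--70.

\bibitem{Friedrichs} K. O. Friedrichs, On the perturbation of continuous spectra, Comm. Pure Appl. Math. 1 (1948), 361--406.

\bibitem{GNN} F. Gesztesy, S. N. Naboko, R. Nichols, On a problem in eigenvalue perturbation theory, J. Math. Anal. Appl. 428 (2015), 295--305; arXiv:1406.2371.

\bibitem{GMM} S. Gonzalez Zerbo, A. Maestripieri, F. Mart\'{\i}nez Per\'{\i}a, Linear pencils and quadratic programming problems with a quadratic constraint, arXiv preprint, 2022.

\bibitem{JW} B. E. Johnson, J. P. Williams, The range of a normal derivation, Pacific J. Math. 58 (1975), 105--122.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, Berlin, 1976.

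\bibitem{KP} H. Kim, R. G. Parr, Integral Hellmann--Feynman theorem, J. Chem. Phys. 41 (1964), 2892--2897.

\bibitem{Nik} L. N. Nikol'skaya, Structure of the point spectrum of a linear operator, Math. Notes 15 (1974), 83--87.

\bibitem{Peller} V. V. Peller, \emph{Hankel Operators and Their Applications}, Springer, New York, 2003.

\bibitem{Rellich} F. Rellich, \emph{Perturbation Theory of Eigenvalue Problems}, Gordon and Breach, New York, 1969.

\bibitem{Whitney} H. Whitney, On totally differentiable and smooth functions, Pacific J. Math. 1 (1951), 143--159.

\bibitem{Zygmund} A. Zygmund, \emph{Trigonometric Series}, Vol. I, 2nd ed., Cambridge University Press, Cambridge, 1959.

\end{thebibliography}

\end{document}
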